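\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gauss}{\mathcal{N}}
\newcommand{\elbo}{\underline{\mathcal{L}}}
\newcommand{\KL}[2]{\mathbb{D}_{KL}[#1\,\|\,#2]}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\eopt}{\epsilon_{\mathrm{opt}}}
\newcommand{\eps}{\varepsilon}

\title{Fast Distribution-Free Rates for Variational-Gaussian Inference:\\
A Logarithmic Temperature is Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for variational-Gaussian inference are analyzed through the lower bound that they maximize, but they are evaluated by the test log-loss of their predictions. We show that the first quantity controls the second at a fast rate once the KL term is multiplied by a logarithmic temperature. The result covers Gaussian-process classification with any bounded kernel and any log-concave likelihood of bounded curvature. The model may be arbitrarily misspecified, and the posterior may be far from Gaussian. For logistic regression with $N$ examples, $d$ features and prior amplitude $\sigma\ge1$, the expected excess log-loss is $O(d\log^2(N\sigma)/N)$. We also show that the temperature $\log(N\sigma)$ has the right order. Below a constant multiple of it, and in particular for the standard lower bound, the excess log-loss can be $\Omega(N^{-1/2})$ in two dimensions. Tempering does not rescue the mean-field, Laplace or delta approximations.
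\end{abstract}

\section{INTRODUCTION}

Variational-Gaussian inference replaces an intractable posterior by the Gaussian that maximizes a lower bound on the marginal likelihood. \citet{khan2016} gave a stochastic proximal-gradient method for this problem, with closed-form updates for non-conjugate models, and proved a rate of convergence for it. Their experiments on Gaussian-process (GP) classification plot the negative lower bound above the test log-loss. Their theory concerns the first quantity, while a user of the method cares about the second.

It is not clear why one should control the other. Those experiments use prior standard deviations as large as $e^6$. In this regime the posterior resembles a Gaussian truncated to a cone \citep{kuss2005}, so we cannot argue that the approximation is close to the posterior. Nor is there a reason to believe that the data follow the model. Without such assumptions, the existing bounds on the excess loss of variational inference are of order $N^{-1/2}$.

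In this work we prove a bound of order $1/N$, up to logarithms and the effective dimension, for arbitrary i.i.d.\ data. The method needs two changes: the KL term is multiplied by a temperature of order $\log(N\sigma)$, and the predictive probabilities are given a floor of order $N^{-2}$. The predictor comes from one concave maximization, with no posterior sampling and no averaging over sample sizes. For logistic regression, its dependence on the norm of the best weight vector is exponentially better than in the optimization-based guarantees of \citet{mourtada2022} and \citet{jezequel2020}.

Our second contribution is to show that \emph{the temperature is necessary}. For a logistic model with two weights, every temperature below a constant multiple of $\log(N\sigma)$ gives an excess log-loss of order at least $N^{-1/2}$. This includes the untempered bound, even when it is maximized exactly. We also examine the other approximations that \citet{khan2016} compare experimentally, namely the mean-field, Laplace and delta methods. None of them has the fast rate, with or without tempering.

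\section{VARIATIONAL INFERENCE AND PREDICTION}

We observe $N\ge2$ examples $\xi_n=(x_n,y_n)$, where each output is one of $Y$ labels. Each input $x$ has a latent value $z(x)\in\R^k$, and the function $z$ has a zero-mean GP prior with kernel $\kappa$. Binary classification has $k=1$. We write $z_n:=z(x_n)$, and $p=\gauss(0,K)$ for the prior of $(z_1,\dots,z_N)$. The negative log-likelihood of an example $\xi=(x,y)$ is $\ell_\xi(z):=-\log p(y|x,z)$, and $\ell_n:=\ell_{\xi_n}$. The standard lower bound is
\begin{equation}\label{eq:elbo1}
\elbo_1(q):=-\sum_{n=1}^N\E_q[\ell_n(z_n)]-\KL{q}{p}.
\end{equation}
A Gaussian $q$ is extended to new inputs through the conditional distribution of the prior, and it predicts with $\E_q[p(y|x,z(x))]$. Three lines of work bear on the quality of this prediction.

{\bf Optimization Guarantees:}
For log-concave likelihoods, \eqref{eq:elbo1} is concave in the mean and a square root of the covariance \citep{challis2013}. The analysis of \citet{khan2016} has been followed by global convergence results for natural-gradient methods \citep{kumar2025,sun2025,guilmeau2026}. These describe how the maximizer is approached, and do not address how well it predicts.

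{\bf Statistical Guarantees:}
\citet{alquier2016} prove PAC-Bayesian bounds for variational approximations, of order $N^{-1/2}$ in general and faster under a Bernstein condition on the data distribution. The closest work to ours is that of \citet{sheth2017}, who bound the excess predictive log-loss in misspecified latent Gaussian models at the rate $N^{-1/2}$, up to logarithms. Such arguments bound the average loss of a draw from $q$, and so discard what is gained by averaging the probabilities. \citet{alquier2020} obtain fast rates in R\'enyi divergence for tempered approximations, but under misspecification their bound contains a multiple of the distance from the truth to the model. Other results work by showing or requiring that the approximation is close to the exact posterior \citep{katsevich2024,ohn2026}.

{\bf Improper Logistic Regression:}
Consider inputs in the unit ball of $\R^d$ and weights of norm at most $B$. A method that outputs a single such weight vector cannot have a fast distribution-free rate without an exponential dependence on $B$ \citep{hazan2014}. Exact Bayesian predictions, averaged over sample sizes, have excess loss $O(d\log(BN)/N)$ \citep{kakade2005,foster2018}. They require posterior sampling, which \citet{digennaro2026} carry out in $\tilde O(B^3N^5)$ operations. \citet{foster2018} asked for a practical alternative. The optimization-based methods of \citet{mourtada2022} and \citet{jezequel2020} have rates $O((d+B^2)/N)$ and $O(dB\log(BN)/N)$, both polynomial in $B$.

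\section{TEMPERED VARIATIONAL-GAUSSIAN INFERENCE}

We now define the method, stating each assumption next to the part that uses it.

\subsection{TEMPERING}
For a temperature $\tau>0$, let
\begin{equation}\label{eq:elbo}
\elbo_\tau(q):=-\sum_{n=1}^N\E_q[\ell_n(z_n)]-\tau\,\KL{q}{p},
\end{equation}
and let $q^*$ be its maximizer over Gaussians with unrestricted covariance. Tempering is a known remedy for misspecification \citep{grunwald2017}. It amounts to dividing the non-conjugate term by $\tau$, so the closed-form updates of \citet{khan2016} apply after their likelihood gradients are rescaled. We assume the following.
\begin{description}
\item[(A1)] Each $\ell_\xi:\R^k\to[0,\infty)$ is twice continuously differentiable, with $0\preceq\nabla^2\ell_\xi\preceq LI$.
\item[(A2)] The kernel is bounded: $\kappa(x,x)\preceq\sigma^2I$ for all $x$.
\end{description}
An algorithm need not find $q^*$ exactly. We let $\hat q$ be the Gaussian returned by any algorithm, possibly a randomized one, and define its optimization error as
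\[
\eopt:=\E\big[\elbo_\tau(q^*)-\elbo_\tau(\hat q)\big].
\]

\subsection{PREDICTION}
We predict with
\begin{equation}\label{eq:pred}
\hat p_q(y|x):=(1-N^{-2})\,\E_q\big[p(y|x,z(x))\big]+\frac{N^{-2}}{Y}.
\end{equation}
The second term keeps the log-loss bounded. Our only assumption on the data is the following.
\begin{description}
\item[(A3)] The training and test examples are i.i.d., with $\E[\ell_\xi(0)]<\infty$.
\end{description}
The test log-loss of $q$ is $R(q):=\E_{(x,y)}[-\log\hat p_q(y|x)]$. We compare it with the test log-loss $R(u):=\E_\xi[\ell_\xi(u(x))]$ of a function $u$ in the reproducing kernel Hilbert space $\mathcal H$ of $\kappa$.

\section{SPECIAL CASES}

A1 holds for the logit likelihood with $L=1/4$, and for the probit and softmax likelihoods with $L=1$. Since the likelihood may depend on $x$, a prior mean function, or equivalently a known offset, can be absorbed into it. Generalized linear models with the prior $\gauss(0,B^2I)$ on the weights correspond to $\kappa(x,x')=B^2x^Tx'$.

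The sparse variational GP classifier of \citet{hensman2015} is also included when its inducing inputs are chosen independently of the sample. Its tempered objective is \eqref{eq:elbo} for the Nystr\"om kernel and the loss $\bar\ell_\xi(z)=\E[\ell_\xi(z+e)]$, where $e$ is the Gaussian residual at $x$. This loss satisfies A1. By Jensen's inequality the predictive probability of the sparse model is at least $\E_q[e^{-\bar\ell_\xi}]$. Our proofs do not use normalization of the likelihood, so the upper bounds below hold with $\bar\ell$ in place of $\ell$ on their right-hand sides.

\section{TEST LOG-LOSS OF THE GAUSSIAN APPROXIMATION}

We first treat temperatures above the threshold, and then show what happens below it and with simpler approximations. Throughout, $C$ and $c$ denote positive absolute constants.

\subsection{HIGH TEMPERATURES}
For a sufficiently large absolute constant $C$, define
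\[
\tau_0:=Ck\big(k+\log[NY(1+L\sigma^2)]\big),\qquad
\gamma:=\log\det\Big(I+\frac L\tau K\Big).
\]

\begin{prop}\label{prop:oracle}
Let A1--A3 hold and let $\tau\ge\tau_0$. For every $u\in\mathcal H$,
\[
\E[R(\hat q)]\le R(u)+\frac\tau N\Big(\frac12\|u\|_{\mathcal H}^2+\E[\gamma]\Big)+\eopt+\frac2{N^2}.
\]
\end{prop}

Appendix~\ref{app:upper} contains the proof. The coefficient of $R(u)$ is exactly one, and there is no variance term or margin condition.

For logistic regression with $\|x\|\le1$ and $B\ge1$, take $\kappa(x,x')=B^2x^Tx'$ and $\tau=\tau_0$. Then $\sigma=B$ and $\gamma\le d\log(1+NB^2)$, so
\[
\E[R(q^*)]-\min_{\|w\|\le B}R(x\mapsto w^Tx)=O\Big(\frac{d\log^2(BN)}N\Big).
\]
For a kernel whose integral operator has eigenvalues $\mu_j$, concavity of the log-determinant gives $\E[\gamma]\le\sum_j\log(1+NL\mu_j/\tau)$. Suppose that $\mu_j\le j^{-b}$ with $b>1$, and multiply the kernel by $N^{-1/(b+1)}$. The excess log-loss over the unit ball of the original space is then $\tilde O(N^{-b/(b+1)})$, which is the usual rate for correctly specified models.

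Proposition~\ref{prop:oracle} is a consequence of a more general result that involves no comparator. Let $V_n$ be the covariance of $z_n$ under $q^*$, and define the effective number of parameters
\[
\deff:=\frac1\tau\sum_{n=1}^N\tr\big(V_n\,\E_{q^*}[\nabla^2\ell_n(z_n)]\big).
\]

\begin{prop}\label{prop:main}
Let A1--A3 hold and let $\tau\ge\tau_0$. Then
\[
\E[R(\hat q)]\le\frac1N\,\E\Big[\sum_{n=1}^N\E_{q^*}[\ell_n(z_n)]+\frac{\tau_0}2\big(\KL{q^*}{p}+\deff\big)\Big]+\eopt+\frac2{N^2}.
\]
\end{prop}

The expression in the large brackets is at most $-\elbo_\tau(q^*)+\tau_0\deff/2$. In expectation, the negative lower bound per example therefore bounds the test log-loss, up to a term of order $\tau_0\deff/N$ and the optimization error.

The proof has three steps. First, the lower bound falls off around its maximizer at a rate that does not depend on the dimension (Lemma~\ref{lem:growth}). Second, if replacing an example moves $q^*$, then the loss of that example or of its replacement varies noticeably under the approximation that was trained without it (Lemma~\ref{lem:stab}). Third, such variation is useful, because averaging probabilities is then strictly better than averaging losses (Lemma~\ref{lem:gap}). A change of measure (Lemma~\ref{lem:transfer}) connects the last two steps. At temperature $\tau_0$, the gain from averaging pays for the instability.

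\subsection{LOW TEMPERATURES AND SIMPLER APPROXIMATIONS}
For the logit likelihood and $\sigma\ge1$, we have $\tau_0=O(\log(N\sigma))$. The next result shows that this order cannot be lowered.

\begin{prop}\label{prop:lower}
For all sufficiently large $N$ and all $\sigma\ge N$, there are a binary logit model with two weights and known offsets, a data distribution, and a function $u$ with $\|u\|_{\mathcal H}\le1/2$, such that A1--A3 hold and
\[
\E[R(q)]-R(u)\ge c/\sqrt N
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $q=q^*$ and $0<\tau\le c\log(N\sigma)$;
\item[(b)] $q$ maximizes \eqref{eq:elbo} among Gaussians with independent weights, and $0<\tau\le N$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:lower}. For example, take $\sigma=N$. The same problem then has excess log-loss $\Omega(N^{-1/2})$ at temperature $c\log N$, and $O(\log^2N/N)$ at temperature $C\log N$.

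The intuition is as follows. Next to a steep part of the likelihood, the optimal Gaussian keeps its mean about $\sqrt{\log(N\sigma)}$ standard deviations away. Its variance then understates the sensitivity of its mean to the data by a factor of order $\log(N\sigma)$. This mismatch between variance and sensitivity is the one studied by \citet{giordano2018}. Here the temperature has to make up for it.

The Laplace and delta methods \citep{wang2013} evaluate the curvature of the likelihood at a single point, and they fail more severely.

\begin{prop}\label{prop:laplace}
For all sufficiently large $N$ and all $\sigma\ge N$, there are a logit model with one weight, a data distribution, and a function $u$ with $\|u\|_{\mathcal H}\le1$, such that A1--A3 hold and the Laplace and delta approximations satisfy $R(q)-R(u)\ge1/2$ at every temperature $\tau\ge1$.
\end{prop}

This is proved in Appendix~\ref{app:laplace}. For the Laplace method it quantifies the under-confidence reported by \citet{kuss2005}. Propositions~\ref{prop:lower} and~\ref{prop:laplace} hold with or without the floor in \eqref{eq:pred}.

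\section{DISCUSSION}

We have shown that full-covariance variational-Gaussian inference predicts at a fast rate for arbitrary i.i.d.\ data, and we have determined the order of the temperature that this requires in binary classification. Any guarantee on the value of the tempered lower bound reached by an optimizer now yields a guarantee on its test log-loss, through $\eopt$.

The results have limits. The upper bounds hold in expectation, and we make no high-probability claim. The constant in $\tau_0$ is far too large to guide the choice of $\tau$ in practice, and we do not know whether the second logarithm in the rate or the dependence on $k$ is needed. The lower bounds use large prior amplitudes and specially built distributions, so they do not show that $\tau=1$ is a poor choice on typical data. Finally, the kernel must be fixed in advance and the likelihood must be log-concave. Learned hyperparameters and the correlated topic model remain open.

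\appendix

\section{Proof of Propositions~\ref{prop:oracle} and~\ref{prop:main}}\label{app:upper}

We prove Proposition~\ref{prop:main} and then deduce Proposition~\ref{prop:oracle}. Several ingredients are borrowed. Replacing one example is the stability method of \citet{bousquet2002}. The change of measure on a doubled sample follows \citet{catoni2007} and \citet{steinke2020}. The use of the gap in Jensen's inequality under misspecification appears in \citet{masegosa2020}. The idea that a Gaussian variational surrogate can replace exact Bayesian averaging in a worst-case guarantee appears, for portfolio selection, in \citet{jezequel2022}. The comparison Gaussian in the last step is in the style of \citet{kakade2005}.

\subsection{Set-Up}
Put
\[
\rho:=100\big(k+\log[NY(1+L\sigma^2)]\big),\qquad \Lambda:=\log(YN^2),\qquad \omega(t):=\min(t^2,|t|),\qquad c_0:=2^{-10}.
\]
Then $1\le\Lambda\le\rho$ and $k\le\rho$, and $\tau$ is at least a large constant times $k\rho$. We use two standard facts repeatedly. The first is the Donsker--Varadhan inequality $\E_Q[Z]\le\KL{Q}{Q_0}+\log\E_{Q_0}[e^Z]$. The second is that the mean of a convex function under a centered Gaussian is monotone in the covariance.

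{\bf A doubled sample:}
Draw an array $(\xi_n^0,\xi_n^1)_{n\le N}$ of $2N$ i.i.d.\ examples, and independent fair bits $b_n$. The training examples are $\xi_n:=\xi_n^{b_n}$, and their partners are $\xi_n':=\xi_n^{1-b_n}$. Factor the kernel matrix of the $2N$ inputs, without reference to the bits. The latent value of each example $\xi$ in the array is then $X_\xi^Tw$, where $\|X_\xi\|\le\sigma$ and $w$ is a finite-dimensional vector with prior $p=\gauss(0,I)$. Put $\phi_\xi(w):=\ell_\xi(X_\xi^Tw)$.

Extending a Gaussian on the training latent values by the conditional prior gives a Gaussian on $w$ with the same KL divergence. By the chain rule, every other extension has a larger one. Hence $q^*$ minimizes
\[
F(q):=\sum_{n=1}^N\E_q[\phi_{\xi_n}]+\tau\KL{q}{p}
\]
over all Gaussians $q=\gauss(m,V)$ on $w$. The minimizer exists and is unique, since $F$ is strictly convex in $(m,V^{1/2})$ and has compact sublevel sets. The log-loss of \eqref{eq:pred} on an example $\xi$ satisfies
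\begin{equation}\label{eq:floor}
\hat\ell(q,\xi):=-\log\hat p_q(y|x)\le\min\big\{\Lambda,\ -\log\E_q[e^{-\phi_\xi}]+2N^{-2}\big\}.
\end{equation}

{\bf Standardized coordinates:}
The \emph{coordinates of} $q=\gauss(m,V)$ are $\zeta:=V^{-1/2}(w-m)$. In them, $q$ is the law of a standard Gaussian $\eps$. Any other Gaussian $q'$ is $\gauss(a,S^2)$ with $S$ symmetric positive-definite, and we set
\[
r(q,q')^2:=\|a\|^2/\rho+\|S-I\|_F^2 .
\]
We write $\phi(\zeta)$ for the loss of an example in these coordinates. It depends only on $P\zeta$, for an orthogonal projection $P$ of rank at most $k$. Define
\[
f:=\E[\phi(\eps)],\qquad g:=\E[\nabla\phi(\eps)],\qquad H:=\E[\nabla^2\phi(\eps)],\qquad h:=\tr(H).
\]
Averaging the tangent planes of $\phi$ at $\eps$ and using Stein's identity gives
\begin{equation}\label{eq:tangent}
\phi(\zeta)\ge f+g^T\zeta-h\quad\text{for all }\zeta.
\end{equation}
In particular $f-h\le\phi(0)\le f$. For $q=q^*$, the stationarity condition for the covariance \citep{opper2009} reads
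\begin{equation}\label{eq:stat}
V+\frac1\tau\sum_nH_n=I,\qquad\text{so that}\qquad V\preceq I,\qquad \sum_nh_n=\tau\,\tr(I-V)=\tau\deff .
\end{equation}

\subsection{Growth of the Objective}

\begin{lemma}\label{lem:growth}
Let $q$ minimize $F$. Let $q'=\gauss(a,S^2)$ in the coordinates of $q$, and let $r=r(q,q')$.
\begin{enumerate}
\item[(i)] $F(q')-F(q)\ge c_0\tau\omega(r)$.
\item[(ii)] Let $F^-$ be $F$ without the term of one training example, whose quantities $g,h$ under $q$ satisfy $h\le\tau/2$. Then $F^-(q')-F^-(q)\ge c_0\tau\omega(r)-g^Ta-hr$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B:=S-I$ and $\zeta_t:=ta+(I+tB)\eps$ for $t\in[0,1]$. Let
\[
W(\zeta):=\tfrac12\|m+V^{1/2}\zeta\|^2+\frac1\tau\sum_n\phi_n(\zeta),\qquad \Phi(t):=\E[W(\zeta_t)],\qquad A_t:=\E[\nabla^2W(\zeta_t)],
\]
where in case (ii) the sum omits the removed example. By \eqref{eq:stat}, $I/2\preceq A_0\preceq I$ in both cases. Up to a constant, the objective at the law of $\zeta_t$ is $\tau[\Phi(t)-\log\det(I+tB)]$. This is convex in $t$. Its derivative at $t=0$ is zero in case (i), and is $-g^Ta-\tr(HB)\ge-g^Ta-hr$ in case (ii). It therefore suffices to prove
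\begin{equation}\label{eq:breg}
\big[\Phi(1)-\Phi(0)-\Phi'(0)\big]+\big[\tr(B)-\log\det(I+B)\big]\ge c_0\omega(r).
\end{equation}
We may assume $r\le1$. Indeed, for $r>1$, convexity shows that the left side is at least $r$ times its value at $(a,B)/r$.

Let $\chi^2$ be chi-squared with $k$ degrees of freedom. Since $1+s\le8e^{s/8}$ for $s\ge0$,
\[
\eta:=\E\big[(1+\chi^2)1\{\chi^2>\rho/2\}\big]\le8e^{-\rho/16}2^{k/2},\qquad\text{so}\qquad NL\sigma^2\eta\le1/8 .
\]
Fix $t\le\theta:=1/(32\rho)$ and an example $n$ with projection $P$. We have $0\preceq\nabla^2\phi_n\preceq L\sigma^2I$ because $V\preceq I$. On the range of $P$, the vector $P\zeta_t$ is $\gauss(b,\Sigma)$, where $\|b\|\le\theta\sqrt\rho$ and $\Sigma^{1/2}$ has eigenvalues in $[1-\theta,1+\theta]$. For $\|x\|^2\le\rho$ this gives
\[
\big|\tfrac12\log\det\Sigma\big|\le\tfrac1{31},\qquad \|\Sigma^{-1/2}(x-b)-x\|\le\tfrac2{31\sqrt\rho}.
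\]
The densities of $P\zeta_t$ and $P\eps$ are therefore within a factor $2$ of each other on the ball $\|x\|^2\le\rho$. Each of them has mass at most $\Pr(\chi^2>\rho/2)\le\eta$ outside the ball. Summing over the examples, we obtain
\[
\tfrac18I\preceq\tfrac12A_0-\tfrac18I\preceq A_t\preceq2A_0+\tfrac18I\preceq3I .
\]

The matrix $M_n:=\nabla^2\phi_n(\zeta_t)$ depends on $\eps$ only through $Q\eps$, where $Q$ projects onto the range of $(I+tB)P$. Since $\E[\eps\eps^T|Q\eps]\preceq(1+\|Q\eps\|^2)I$,
\[
\E[\eps^TBM_nB\eps]\le\E\big[(1+\|Q\eps\|^2)\tr(BM_nB)\big]\le\rho\,\E[\tr(BM_nB)]+L\sigma^2\eta\|B\|_F^2 .
\]
Summing over $n$ and including the prior term gives
\[
\E[\eps^TB\,\nabla^2W(\zeta_t)B\eps]\le\rho\,\tr(BA_tB)+\tfrac18\|B\|_F^2\le4\rho\|B\|_F^2.
\]
For $M\succeq0$ we have $(x+y)^TM(x+y)\ge\frac12x^TMx-y^TMy$. Hence, for $t\le\theta$,
\[
\Phi''(t)=\E\big[(a+B\eps)^T\nabla^2W(\zeta_t)(a+B\eps)\big]\ge\tfrac1{16}\|a\|^2-4\rho\|B\|_F^2 .
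\]
For $t>\theta$ we only use $\Phi''\ge0$. The first bracket of \eqref{eq:breg} equals $\int_0^1(1-t)\Phi''(t)dt$, so it is at least
\[
\tfrac\theta{32}\|a\|^2-4\rho\theta\|B\|_F^2=c_0\|a\|^2/\rho-\tfrac18\|B\|_F^2 .
\]
The second bracket is at least $\|B\|_F^2/4$, because $s-\log(1+s)\ge s^2/4$ on $(-1,1]$. Adding the two proves \eqref{eq:breg}.
\end{proof}

\subsection{Variation of a Loss and the Gain from Averaging}

We need a measure of how much a loss varies under $q$. It must be the expectation of a bounded function that does not depend on $q$, so that a change of measure applies to it. Let $J:=2k+2$. For a point $\bar w$ and a matrix $U$ with $J$ columns, define
\[
\psi(\bar w,U;\xi):=\min\Big\{\tau,\ \sup_{s\in\R^J}\big[\phi_\xi(\bar w)-\phi_\xi(\bar w+Us)-\tfrac12\|s\|^2\big]+\big(\phi_\xi(\bar w)-3\Lambda\big)_+\Big\}\in[0,\tau].
\]
For $q=\gauss(m,V)$, let $\Pi_q$ be the law under which $\bar w\sim\gauss(m,V/4)$ and the columns of $U$ are $\gauss(0,V/J)$, all independent. Set $\Psi(q,\xi):=\E_{\Pi_q}[\psi(\bar w,U;\xi)]$.

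\begin{lemma}\label{lem:gap}
For a Gaussian $q$ and an example $\xi$, let $G:=f+2\log\E[e^{-\phi(\eps)/2}]\ge0$. Then $\Psi(q,\xi)\le2f$. If $f\le2\Lambda$, then also $\Psi(q,\xi)\le250k(G+h)$.
\end{lemma}

\begin{proof}
Work in the coordinates of $q$, where $\bar w$ becomes $\bar\zeta\sim\gauss(0,I/4)$ and $\E[UU^T]=I$. Let $\zeta_*$ minimize $\phi(\zeta)+\|\zeta\|^2/2$. Call the minimum $e_*$, and put $T:=f-e_*\in[0,f]$. Since $\nabla\phi(\zeta_*)=-\zeta_*$, convexity gives, for every $s$,
\[
\phi(\bar\zeta+Us)+\tfrac12\|s\|^2\ge\phi(\zeta_*)+\|\zeta_*\|^2-\zeta_*^T\bar\zeta-\tfrac12\|U^T\zeta_*\|^2 .
\]
The right side has mean $e_*$. By monotonicity in the covariance,
\begin{equation}\label{eq:psiT}
\Psi(q,\xi)\le T+\E(\phi(\eps)-3\Lambda)_+\le2f .
\end{equation}
Let $D:=\E[\omega(\phi(\eps)-f)]$. If $f\le2\Lambda$, then $\E(\phi(\eps)-3\Lambda)_+\le\E(\phi(\eps)-f-1)_+\le D$. It remains to bound $D$ and $T$.

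Put $Z:=(f-\phi(\eps))/2$ and $\alpha(s):=e^s-1-s$, so that $\E[Z]=0$ and $e^{G/2}=1+\E[\alpha(Z)]$. From $\alpha\ge\omega/3$ we get $e^{G/2}\ge1+D/12$, which gives $G\ge D/8$ when $D\le4$. When $D>4$, the number $\mu:=\E[Z_+]=\E|\phi(\eps)-f|/4$ is at least $D/4>1$. Jensen's inequality then gives $e^{G/2}\ge1+\alpha(\mu)\ge e^{\mu/2}$. In both cases $D\le8G$.

Next apply the Donsker--Varadhan inequality on the range of $P$, with the law of $(\zeta_*+P\eps)/2$. By convexity, the mean of $\phi$ under this law is at most $(\phi(\zeta_*)+f)/2$. Twice its divergence from the standard Gaussian is at most $\|\zeta_*\|^2/4+k$. Hence $f-G\le(e_*+f)/2+k$, that is, $G\ge T/2-k$. If $T\ge4k$, this gives $T\le4G$.

Suppose that $T<4k$, and let $x:=(\|g\|-h)_+$. By \eqref{eq:tangent}, $T\le h+\|g\|^2/2\le h+h^2+x^2$, so $\min(1,T)\le2h+\omega(x)$. By \eqref{eq:tangent} again, $\phi(\eps)-f\ge\|g\|-h$ with probability at least $1/7$, so $\omega(x)\le7D\le56G$. Therefore
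\[
T\le4k\min(1,T)\le224k(G+h).
\]
Substituting these bounds in \eqref{eq:psiT} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:pred}
Let $q,q',q''$ be Gaussians, and put $r:=r(q,q')$ and $\hat r:=r(q',q'')$. Let $f,h$ be the quantities of an example $\xi$ under $q$. For $0\le\beta\le1/(250k)$ and an absolute constant $C_1$,
\[
\hat\ell(q'',\xi)\le f-\beta\Psi(q,\xi)+250k\beta h+C_1\rho\big[\min(1,r^2)+\min(1,\hat r^2)\big]+2N^{-2}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:gap}, $f-\beta\Psi(q,\xi)\ge f/2$. If $f>2\Lambda$ or $\max(r,\hat r)>1/20$, the claim follows from $\hat\ell\le\Lambda\le\rho$, provided that $C_1\ge400$.

Otherwise, work in the coordinates of $q$, and let $\gauss(b,\Sigma)$ be the law of $P\zeta$ under $q''$. We have $\|b\|\le\sqrt\rho\,(r+1.05\hat r)$. The eigenvalues $s_i$ of $\Sigma$ lie between $(1-r)^2(1-\hat r)^2$ and $(1+r)^2(1+\hat r)^2$, so $s_i\ge0.8$ and $|s_i-1|\le3(r+\hat r)$. A Gaussian integral, together with $k\le\rho$, gives
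\[
D_2:=\log\int\frac{\gauss(x|0,I)^2}{\gauss(x|b,\Sigma)}dx
=b^T(2\Sigma-I)^{-1}b+\frac12\sum_i\log\Big(1+\frac{(s_i-1)^2}{2s_i-1}\Big)\le C_1\rho(r^2+\hat r^2).
\]
By the Cauchy--Schwarz inequality, $(\E_q[e^{-\phi/2}])^2\le e^{D_2}\E_{q''}[e^{-\phi}]$. Thus $-\log\E_{q''}[e^{-\phi}]\le f-G+D_2$. Lemma~\ref{lem:gap} gives $G\ge250k\beta G\ge\beta\Psi(q,\xi)-250k\beta h$. The claim follows from \eqref{eq:floor}.
\end{proof}

\subsection{Stability}

\begin{lemma}\label{lem:stab}
Let $q$ be the minimizer for a training set that contains $\xi$, and let $q'$ be the minimizer after $\xi$ is replaced by $\xi'$. Let $h$ be the quantity of $\xi$ under $q$, and $h'$ that of $\xi'$ under $q'$. Put $C_2:=128/c_0$. If $\tau\ge C_2\rho$, then
\[
\tau\min\big(1,r(q,q')^2\big)\le C_2\big[\Psi(q',\xi)+\Psi(q,\xi')+h+h'\big].
\]
\end{lemma}

\begin{proof}
Let $t:=\max\{r(q,q'),r(q',q)\}$. We prove the claim with $t$ in place of $r(q,q')$, which makes it symmetric. We may assume that
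\begin{equation}\label{eq:smallh}
h+h'<\tfrac{c_0}{32}\tau\min(1,t^2),
\end{equation}
since otherwise there is nothing to prove.

Let $F^-$ be the objective of the $N-1$ common examples. Write $q'=\gauss(a,S^2)$ in the coordinates of $q$, with $r=r(q,q')$. Let $\phi$ be the loss of $\xi$, and put $\Delta:=\phi(a)-f$. By \eqref{eq:tangent}, $g^Ta\le\Delta+h$. We also have $r\le1+\omega(r)$ and $h\le c_0\tau/2$. Lemma~\ref{lem:growth}(ii) therefore gives
\[
F^-(q')-F^-(q)\ge\tfrac{c_0}2\tau\omega(r)-\Delta-2h .
\]
Exchange the roles of $(q,\xi)$ and $(q',\xi')$, which defines $\Delta'$, and add the two inequalities. The left sides cancel, so
\[
\Delta+\Delta'\ge\tfrac{c_0}2\tau\omega(t)-2(h+h')\ge\tfrac{7c_0}{16}\tau\omega(t).
\]
By symmetry we may assume that $\Delta\ge c_0\tau\omega(t)/5$. We now bound $\Psi(q',\xi)$ from below. Under $\Pi_{q'}$, and in the coordinates of $q$, the point $\bar w$ is $a+e$ with $e\sim\gauss(0,S^2/4)$.

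\emph{Case $t\ge1/2$.} Here $\phi(a)\ge\Delta\ge c_0\tau/20\ge6\Lambda$. By convexity, $\phi(a+e)\ge\phi(a)$ with probability at least $1/2$. On that event $\psi\ge c_0\tau/40$, so $\Psi(q',\xi)\ge c_0\tau/80$.

\emph{Case $t<1/2$.} Here $I/2\preceq S\preceq3I/2$, so the covariance of $e$ is at most $I$. The variable $\frac12[\phi(e)+\phi(-e)]-\phi(0)$ is non-negative, and its mean is at most $f-\phi(0)\le h$. It is therefore at most $2h$ with probability at least $1/2$. On that event, convexity and \eqref{eq:smallh} give
\[
\frac12\sum_{\pm}\big[\phi(a\pm e)-\phi(\pm e)\big]\ge\phi(a)-\phi(0)-2h\ge\Delta-2h\ge\tfrac{c_0}8\tau t^2 .
\]
Since $e$ is symmetric, $\phi(a+e)-\phi(e)\ge c_0\tau t^2/8$ with probability at least $1/4$.

Let $k'\le k$ be the rank of $P$. On the range of $P$, the columns of $PU$ are i.i.d.\ $\gauss(0,\Sigma/J)$ with $\Sigma\succeq I/4$. Let $s$ be the solution of $PUs=-Pa$ with the smallest norm. The formula for the mean of an inverse Wishart matrix gives
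\[
\E\|s\|^2=\frac J{J-k'-1}(Pa)^T\Sigma^{-1}(Pa)\le8\|a\|^2\le8\rho t^2 .
\]
So $\|s\|^2\le16\rho t^2$ with probability at least $1/2$, independently of $e$. For this $s$ we have $\phi(a+e+Us)=\phi(e)$. With probability at least $1/8$, it follows that
\[
\psi\ge\tfrac{c_0}8\tau t^2-8\rho t^2\ge\tfrac{c_0}{16}\tau t^2 .
\]
Hence $\Psi(q',\xi)\ge c_0\tau t^2/128$.
\end{proof}

Lemma~\ref{lem:stab} charges instability to variation on unseen examples, whereas Lemma~\ref{lem:pred} will collect a gain from variation on training examples. The last lemma connects the two.

\begin{lemma}\label{lem:transfer}
Let $\Psi_{\rm in}:=\sum_n\E[\Psi(q^*,\xi_n)]$ and $\Psi_{\rm out}:=\sum_n\E[\Psi(q^*,\xi_n')]$. Then
\[
\Psi_{\rm out}\le2\Psi_{\rm in}+24k\tau\,\E\,\KL{q^*}{p}.
\]
\end{lemma}

\begin{proof}
For $s,s'\in[0,1]$ we have $\frac12e^{(s-2s')/3}+\frac12e^{(s'-2s)/3}\le1$. Indeed, the left side is convex, and the inequality holds at the four corners. Condition on the array, and put
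\[
Z:=\frac1{3\tau}\sum_n\big[\psi(\bar w,U;\xi_n')-2\psi(\bar w,U;\xi_n)\big].
\]
For every fixed $(\bar w,U)$, the average of $e^Z$ over the bits is at most one. The law $\Pi_p$ does not depend on the bits. Apply the Donsker--Varadhan inequality to $\Pi_{q^*}$ and $\Pi_p$, average over the bits using Jensen's inequality, and then average over the array. This gives
\[
\frac{\Psi_{\rm out}-2\Psi_{\rm in}}{3\tau}\le\E\,\KL{\Pi_{q^*}}{\Pi_p}.
\]
The point $\bar w$ contributes at most $4\KL{q^*}{p}$ to this divergence, and each column of $U$ contributes at most $\KL{q^*}{p}$. Finally, $4+J\le8k$.
\end{proof}

\subsection{Completing the Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $q^{(n)}$ be the minimizer, and $\hat q^{(n)}$ the output of the algorithm, when $\xi_n$ is replaced by $\xi_n'$. Put $r_n:=r(q^*,q^{(n)})$ and $\hat r_n:=r(q^{(n)},\hat q^{(n)})$. We may assume that $\eopt<\infty$. By A1--A3, $\E[F(q^*)]\le\E[F(p)]<\infty$, so all expectations below are finite.

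The example $\xi_n$ is independent of the modified sample, so $\E[R(\hat q)]=\E[\hat\ell(\hat q^{(n)},\xi_n)]$ for each $n$. By Lemma~\ref{lem:growth}(i), $C_1\rho\,\E[\min(1,\hat r_n^2)]\le\eopt$ once $\tau\ge C_1\rho/c_0$. Apply Lemma~\ref{lem:pred} to $(q^*,q^{(n)},\hat q^{(n)})$ and $\xi_n$, sum over $n$, and use \eqref{eq:stat}:
\begin{equation}\label{eq:sum}
N\E[R(\hat q)]\le\sum_n\E[f_n]-\beta\Psi_{\rm in}+250k\beta\tau\,\E[\deff]+C_1\rho\sum_n\E[\min(1,r_n^2)]+N\eopt+\frac2N .
\end{equation}
Flipping the bit $b_n$ exchanges $(q^*,\xi_n)$ with $(q^{(n)},\xi_n')$. In Lemma~\ref{lem:stab}, the two $\Psi$ terms therefore have the same mean, and so do $h$ and $h'$. Together with Lemma~\ref{lem:transfer}, this gives
\[
\sum_n\E[\min(1,r_n^2)]\le\frac{2C_2}\tau\big(\Psi_{\rm out}+\tau\E[\deff]\big)
\le\frac{4C_2}\tau\Psi_{\rm in}+48C_2k\,\E\,\KL{q^*}{p}+2C_2\E[\deff].
\]
Choose $\beta:=4C_1C_2\rho/\tau$, which is at most $1/(250k)$ when the constant in $\tau_0$ is large enough. The terms in $\Psi_{\rm in}$ then cancel in \eqref{eq:sum}. The remaining coefficients of $\E\,\KL{q^*}{p}$ and $\E[\deff]$ are at most $1002\,C_1C_2k\rho\le\tau_0/2$. Dividing by $N$ proves the result.
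\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Let $X:=(X_{\xi_1},\dots,X_{\xi_N})$, so that $K=X^TX$. There is a vector $w^\circ$ with $X_{\xi_n}^Tw^\circ=u(x_n)$ for all $n$ and $\|w^\circ\|\le\|u\|_{\mathcal H}$. Let $V^\circ:=(I+LXX^T/\tau)^{-1}$ and $q^\circ:=\gauss(w^\circ,V^\circ)$. By A1 and the formula for the Gaussian KL divergence,
\[
\sum_n\E_{q^\circ}[\phi_{\xi_n}]\le\sum_n\ell_n(u(x_n))+\frac\tau2\tr(I-V^\circ),\qquad
\KL{q^\circ}{p}=\frac12\big[\|w^\circ\|^2-\tr(I-V^\circ)+\gamma\big].
\]
Hence $F(q^*)\le F(q^\circ)\le\sum_n\ell_n(u(x_n))+\frac\tau2(\|u\|_{\mathcal H}^2+\gamma)$. By \eqref{eq:stat} and A1, the covariance of $q^*$ satisfies $V\succeq V^\circ$, so $\deff\le\tr(I-V^\circ)\le\gamma$. The bracket in Proposition~\ref{prop:main} is thus at most $F(q^*)+\tau\gamma/2$. Taking expectations gives the claim.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

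As in the lower bound of \citet{hazan2014}, we use a nearly linear loss whose small tilt cannot be detected from the sample. Our predictor is a mixture, so we must also show that its variance is too small to compensate. Throughout, $N$ is larger than an absolute constant.

{\bf The model:}
Let $(w_1,w_2)\sim\gauss(0,I)$ and $w_\pm:=(w_1\pm w_2)/\sqrt2$. An example with logit $t$ and label $y\in\{\pm1\}$ has loss $\ell(yt)$, where $\ell(t):=\log(1+e^{-t})$. With $\delta:=1/(10\sqrt N)$, the data distribution consists of three pairs of examples.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Pair & Logit & Label & Probability of each\\
\hline
Walls & $\sigma(1\mp w_+)$ & $+1$ & $1/5$\\
Noise & $\sigma w_-$ & $\pm1$ & $1/5$\\
Outliers & $-\log N\pm w_+$ & $+1$ & $(1\pm\delta)/10$\\
\hline
\end{tabular}
\end{center}
The constant terms are the offsets. The comparator $u$ has $w_+=1/2$ and $w_-=0$. Let $\gauss(m,v)$ be the law of $w_+$ under $q$. In both cases of the proposition, the stationarity conditions give $v\le1$. Let $\mathcal E$ be the event that each of the four wall and noise examples occurs at least $N/6$ times. By Hoeffding's inequality, $\Pr(\mathcal E^c)\le4e^{-N/450}$.

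{\bf A first bound:}
In both cases $\tau\le N\log\sigma$, and the family contains $\gauss(0,\sigma^{-2}I)$. At this Gaussian, $-\elbo_\tau$ is at most $N(\log N+2)+2\tau\log\sigma\le4N\log^2\sigma$. Since $\ell(t)\ge(-t)_+$, on $\mathcal E$ we obtain
\begin{equation}\label{eq:apriori}
\E_q(|w_+|-1)_++\E_q|w_-|\le\eta:=24\log^2\sigma/\sigma .
\end{equation}
In particular $|m|\le1+\eta\le2$.

{\bf Reduction to the variance:}
From $\ell(-t)=t+\ell(t)$ we get
\[
R(u)\le\tfrac25\log2+\tfrac15(\log N-\delta/2)+C/N .
\]
For any predictor, the walls contribute at least $0$ to the test log-loss and the noise pair contributes at least $\frac25\log2$. The predictive probability of an outlier is at most $N^{-1}e^{\pm m+v/2}+N^{-2}$. On $\mathcal E$ we therefore have
\[
R(q)-R(u)\ge\tfrac15\big[\delta(\tfrac12-m)-\tfrac v2\big]-C/N,
\]
and on $\mathcal E^c$ we have $R(q)-R(u)\ge-\log N$.

The reflection $(w_1,w_2)\mapsto(-w_2,-w_1)$ negates $w_+$ and fixes $w_-$. It preserves the prior and both variational families. If $\delta$ were zero, uniqueness of the maximizer would thus give $\E[m1_{\mathcal E}]=0$. The KL divergence between the laws of the sample with and without the tilt is at most $N\delta^2/5$. By Pinsker's inequality, their total variation distance is below $1/16$. Since $|m|\le2$ on $\mathcal E$, we get $\E[m1_{\mathcal E}]\le1/4$, and hence
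\begin{equation}\label{eq:reduce}
\E[R(q)]-R(u)\ge\frac\delta{20}-\frac{\E[v1_{\mathcal E}]}{10}-\frac CN .
\end{equation}
It remains to show that $\E[v1_{\mathcal E}]\le\delta/4$.

{\bf Case (b):}
When $w_1$ and $w_2$ are independent, $w_+$ and $w_-$ have the same variance. By \eqref{eq:apriori}, $v\le4\eta^2\le1/N$ on $\mathcal E$, which is enough.

{\bf Case (a):}
Each loss depends on only one of $w_+$ and $w_-$, so these are independent under $q^*$. Put $s:=\sqrt v$ and $M:=\sqrt{\log(N\sigma)}$. Let $D$ be the number of outliers with sign $+$ minus the number with sign $-$. Suppose that $\mathcal E$ holds and that $v>1/N$. Then $\sigma s\ge\sqrt\sigma$.

Let $\eps$ be standard normal and let $\nu$ be an independent standard logistic variable. Let $\pi$ and $\bar\Pi$ be the density and the upper tail function of $\eps+\nu/(\sigma s)$. Consider a wall that occurs $n\ge N/6$ times, and let $t:=(1\mp m)/s$ be its standardized distance from the mean. As a function of $w_+$, its loss has expected first derivative $\pm\sigma\bar\Pi(t)$ and expected second derivative $\sigma\pi(t)/s$. The stationarity condition for $v$ therefore implies
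\begin{equation}\label{eq:wall}
n\sigma s\,\pi(t)\le\tau,\qquad\text{so}\qquad \pi(t)\le\frac{6\tau}{\sigma\sqrt N}\le e^{-M^2/2}.
\end{equation}
On the other hand, $\Pr(|\nu|\le\sigma s)\ge1/2$ gives $\pi(t)\ge\frac12\gauss(|t|+1\,|\,0,1)$. Hence $|t|\ge M/2$. Since $t\ge-\eta/s\ge-1$, we conclude that $t\ge M/2$. The distances of the two walls sum to $2/s$, so
\begin{equation}\label{eq:s}
s\le2/M .
\end{equation}

On the event $|\nu|\le\sigma s$ we have $t-\nu/(\sigma s)\ge M/4$. The Gaussian tail bound $\Pr(\eps>x)\le\gauss(x|0,1)/x$ then gives $\bar\Pi(t)\le4\pi(t)/M+2e^{-\sqrt\sigma}$. By \eqref{eq:wall}, the total expected slope of each wall has size
\[
n\sigma\bar\Pi(t)\le\frac{4\tau}{Ms}+1 .
\]
The slope of an outlier loss is within $e^{|w_+|}/N$ of $\mp1$, so the outliers have total expected slope $-D+O(1)$. The KL term contributes $\tau m$. By stationarity in $m$, these contributions sum to zero. Using \eqref{eq:s}, we get $|D|\le C(1+\tau)/(Ms)$.

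We have shown that, on $\mathcal E$,
\[
v\le\frac1N+\frac C{M^2}\min\Big\{1,\frac{(1+\tau)^2}{D^2}\Big\}.
\]
The variable $D$ is a sum of $N$ i.i.d.\ variables in $\{-1,0,1\}$ whose variance is bounded away from zero. By the Berry--Esseen theorem, $\Pr(D=j)\le C/\sqrt N$ for every integer $j$. Summing over $j$ gives
\[
\E[v1_{\mathcal E}]\le\frac1N+\frac{C(1+\tau)}{M^2\sqrt N}.
\]
This is at most $\delta/4$ when $\tau\le cM^2$ with $c$ small enough and $N$ is large. The proposition now follows from \eqref{eq:reduce}. \qed

\section{Proof of Proposition~\ref{prop:laplace}}\label{app:laplace}

Let every example have label $+1$ and logit $t=\sigma w$, where $w\sim\gauss(0,1)$. The comparator $w=1$ has test log-loss at most $e^{-\sigma}$. Put $n:=N/\tau\le N$. Both methods return a Gaussian $\gauss(m,v)$ for $t$, where $1/v=\sigma^{-2}+n\ell''(m)$ and $m$ minimizes
\[
n\ell(m)+\frac{m^2}{2\sigma^2}+\frac\theta2\log\big(\sigma^{-2}+n\ell''(m)\big).
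\]
Here $\theta=0$ for the Laplace method and $\theta=1$ for the delta method. The last two terms are even and $\ell$ is strictly decreasing, so $m\ge0$. For $m\ge0$ we have $0\le-\ell'''(m)\le\ell''(m)\le-\ell'(m)\le e^{-m}$, and the stationarity condition is
\[
m/\sigma^2=n|\ell'(m)|+\tfrac\theta2\,vn|\ell'''(m)| .
\]
It follows that $n\ell''(m)\le m/\sigma^2$, and so $v\ge\sigma^2/(1+m)$. Since $v\le\sigma^2$, it also follows that $me^m\le N\sigma^2(1+\sigma^2/2)$, and so $m\le6\log\sigma$.

With $\nu$ standard logistic, the predictive probability of the label $+1$ is
\[
\Pr(t\ge\nu)\le\frac12+\frac m{\sqrt{2\pi v}}\le\frac12+\frac{C\log^{3/2}\sigma}\sigma .
\]
The floor adds at most $N^{-2}$. Hence $R(q)-R(u)\ge\log2-o(1)$ as $N\to\infty$, uniformly over $\sigma\ge N$ and $\tau\ge1$. \qed

\end{document}
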